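# A Short Proof of Endpoint Optimality in Information Design for Vehicle-to-Vehicle Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicle-to-Vehicle (V2V) hazard warnings change how people drive, and so change the frequency of the accidents that they report. Gould and Brown modeled this feedback, assuming that accident probability is continuous and strictly increasing in the mass of reckless drivers, and that an alert is more likely with an accident than without one. They proved that the equilibrium accident probability is minimized either by never displaying warnings or by always displaying them, and that the latter can be strictly worse. Their proof divides the parameter space into seven equilibrium regions. We prove the full theorem without any such division. A single comparison of two arbitrary equilibria gives both essential uniqueness and endpoint optimality, and the intermediate value theorem gives existence. The same proof applies to the revised model of Liu, Brown, and Paarporn.

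## I. Introduction

A safety technology acts partly through the people who use it. A driver who expects to be warned of hazards learns something from the absence of a warning, and may drive less carefully as a result. The technology must therefore be judged by the equilibrium that it induces.

Equilibrium analysis has a long history in traffic routing [1], where it is known that additional information can harm the drivers who receive it [2]. The choice of what to disclose to strategic agents is the subject of *Bayesian persuasion* and *information design* [3], [4].

Gould and Brown [5], [6] posed this choice for hazard warnings under partial V2V adoption. Their designer selects the probability $\beta$ with which a received alert is shown to the driver. Their main theorem [6, Theorem 3.3] states that $\beta=0$ or $\beta=1$ minimizes the equilibrium accident probability, and that $\beta=1$ sometimes does not.

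The proof in [6] uses five lemmas. It divides the parameter space into seven regions, finds the equilibrium in each, orders the regions by $\beta$, and compares accident probabilities within and between them. Liu, Brown, and Paarporn [7] recently revised the model's consistency equation and proved endpoint optimality for the revised model without false positives. They follow the same plan with five regions [7, Proposition 3 and Lemmas 7 and 8].

In this paper, we prove the theorem without solving for the equilibrium. The one lemma that we need (Lemma 3.3) says that displaying more warnings can raise the accident probability only by making unwarned V2V drivers more reckless. Applied to two equilibria with the same $\beta$, it gives uniqueness (Theorem 3.1). Applied to $\beta$ and $1$, it gives the main theorem (Theorem 3.2). No result of [5]–[7] is assumed.

The model, the behavior thresholds, and the statements of both theorems are due to Gould and Brown. They also compare two accident probabilities through the consistency equation, within regions where behavior is fixed [6, proof of Lemma 3.5]. Our addition is to let behavior vary in that comparison, which makes the regions unnecessary. Comparing equilibria by monotonicity is a standard method in economics [8], [9], and our existence proof is the usual intermediate value argument along the graph of a best response.

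## II. Model and Performance Metric

### A. Game Setup

We use the model of [6]. There is a unit mass of drivers, of whom a fraction $y\in[0,1]$ have V2V equipment. Each driver is either careful or reckless, with the following costs, where $r>1$.

| | Accident | No accident |
|---|---|---|
| Careful | $0$ | $1$ |
| Reckless | $r$ | $0$ |

An alert is broadcast with probability $t=t(y)$ if there is an accident, and with probability $f=f(y)$ otherwise, where $0\le f<t\le 1$. A V2V car displays a broadcast alert with probability $\beta\in[0,1]$. If the accident probability is $P$, a V2V driver thus sees a warning with probability

$$Q=\beta q(P),\qquad q(P):=f+(t-f)P. \tag{1}$$

Note that $Q\in[0,1]$ is nondecreasing in both $\beta$ and $P$.

The three groups of drivers are non-V2V ($\mathrm n$), unsignaled V2V ($\mathrm{vu}$), and signaled V2V ($\mathrm{vs}$). A behavior profile $x=(x_{\rm n},(x_{\rm vu},x_{\rm vs}))$ lists their reckless masses $x_g\in[0,m_g]$, where $m_{\rm n}=1-y$ and $m_{\rm vu}=m_{\rm vs}=y$. Given a continuous, strictly increasing function $p:[0,1]\to[0,1]$, the accident probability must satisfy the consistency equation

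$$P=F(x,Q),\qquad\text{where } F(x,Q):=p(d),\quad d:=x_{\rm n}+(1-Q)x_{\rm vu}+Qx_{\rm vs}. \tag{2}$$

Two properties of $F$ can be read off from this formula:

- **(F1)** $F$ is continuous, takes values in $[0,1]$, is nondecreasing in each $x_g$, and satisfies $F(0,Q)=p(0)$.
- **(F2)** If $x_{\rm vs}\le x_{\rm vu}$, then $F(x,Q)$ is nonincreasing in $Q$.

### B. Signaling Equilibrium

Suppose that a driver's observation has probability $a$ given an accident and probability $b$ given none. By Bayes' rule, her expected cost of recklessness minus her expected cost of care has the sign of $raP-b(1-P)$, which is the sign of $P-b/(b+ra)$. For the groups $\mathrm{vs}$, $\mathrm n$, and $\mathrm{vu}$, the pair $(a,b)$ equals $(\beta t,\beta f)$, $(1,1)$, and $(1-\beta t,1-\beta f)$, respectively. This gives the thresholds

$$P_{\rm vs}=\frac{f}{f+rt},\qquad P_{\rm n}=\frac1{1+r},\qquad P_{\rm vu}(\beta)=\frac{1-\beta f}{1-\beta f+r(1-\beta t)}.$$

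We write $P_g(\beta)$ for all three, although only the last depends on $\beta$. The ratio $\frac{1-\beta t}{1-\beta f}=1-\frac{\beta(t-f)}{1-\beta f}$ is strictly decreasing in $\beta$, so $P_{\rm vu}$ is strictly increasing. Together with $f<t$, this gives

$$0\le P_{\rm vs}<P_{\rm n}=P_{\rm vu}(0)\le P_{\rm vu}(\beta)\le 1. \tag{3}$$

A *signaling equilibrium* for $\beta$ is a pair $(x,P)$ that satisfies (1) and (2), and in which each group uses only cost-minimizing actions:

$$x_g>0\implies P\le P_g(\beta),\qquad\qquad x_g<m_g\implies P\ge P_g(\beta). \tag{4}$$

As in [6], we use the thresholds even for a group whose observation has probability zero. This convention is harmless. Such a group has weight zero in (2), so its coordinate can be reset to obey (4) without changing $P$ or $d$.

Every equilibrium satisfies

$$x_{\rm vs}\le x_{\rm vu}. \tag{5}$$

Otherwise $x_{\rm vu}<y$ and $x_{\rm vs}>0$, so (4) gives $P_{\rm vu}(\beta)\le P\le P_{\rm vs}$, contrary to (3).

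By (5) and (F2), $F(x,\beta q(P))$ is nonincreasing in $P$ for an equilibrium profile $x$, so $x$ determines $P$. Our definition therefore agrees with that of [6], which calls $x$ alone the equilibrium.

### C. Research Objectives

Fix $y,r,t,f$, and $p$. We first need the equilibrium for each $\beta$ to exist and to be *essentially unique*, meaning that all equilibria share the same $P$ and the same $d$. We denote this common accident probability by $P^*(\beta)$. The design problem is then to minimize $P^*(\beta)$ over $\beta\in[0,1]$.

## III. Our Contributions

### A. Equilibrium Characterization

The first theorem makes the design problem well defined.

**Theorem 3.1** ([6, Theorem 3.1]). *In the model of Section II, for every $\beta\in[0,1]$, a signaling equilibrium exists and is essentially unique. Its profile can be chosen to have one of the following forms, and must have one of them if $\beta>0$:*

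- $(0,(0,0))$;
- $(0,(\chi,0))$ *with* $\chi\in[0,y]$;
- $(\chi,(y,0))$ *with* $\chi\in[0,1-y]$;
- $(1-y,(y,\chi))$ *with* $\chi\in[0,y]$.

The forms reflect the order (3) in which the groups become careful as risk grows. The proof is given in Section IV.

### B. Information Design for Minimizing Accident Probability

We now turn to the main theorem.

**Theorem 3.2** ([6, Theorem 3.3]). *In the model of Section II,*

$$P^*(\beta)\ge\min\{P^*(0),P^*(1)\}\qquad\text{for all }\beta\in[0,1].$$

*That is, $0$ or $1$ minimizes $P^*$. Moreover, there are games, even with $f=0$, in which $\beta=1$ does not minimize $P^*$.*

The proof of the inequality has two steps:

- If some $\beta$ is safer than $\beta=1$, then Lemma 3.3 shows that its accident probability is at least $P_{\rm n}$.
- An equilibrium with accident probability at least $P_{\rm n}$ is no safer than the equilibrium without warnings.

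The lemma concerns arbitrary equilibria and does not rely on Theorem 3.1.

**Lemma 3.3.** *Let $(x,P)$ and $(x',P')$ be signaling equilibria for $\beta$ and $\beta'$, respectively, where $\beta\le\beta'$. If $P<P'$, then $x_{\rm vu}<x'_{\rm vu}$ and*

$$P_{\rm vu}(\beta)\le P<P'\le P_{\rm vu}(\beta').$$

*Proof.* By (1), the warning probabilities satisfy $Q\le Q'$. Hence, by (5) and (F2),

$$F(x,Q')\le F(x,Q)=P<P'=F(x',Q').$$

By (F1), some group $g$ must have $x_g<x'_g$. Then $x_g<m_g$ and $x'_g>0$, so (4) gives

$$P_g(\beta)\le P<P'\le P_g(\beta').$$

Only the threshold $P_{\rm vu}$ depends on $\beta$, so $g=\mathrm{vu}$. ∎

*Proof of Theorem 3.2.* Every equilibrium for $\beta$ satisfies

$$p(0)\le P\le\max\{p(0),P_{\rm vu}(\beta)\}. \tag{6}$$

The lower bound follows from (F1). For the upper bound, either $x=0$ and $P=p(0)$, or some $x_g>0$ and $P\le P_g(\beta)\le P_{\rm vu}(\beta)$ by (4) and (3).

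Now suppose that $P^*(\beta)<P^*(1)$. Lemma 3.3 with $\beta'=1$ gives $P^*(\beta)\ge P_{\rm vu}(\beta)\ge P_{\rm vu}(0)$. Using the lower bound in (6) at $\beta$ and the upper bound at $0$, we obtain

$$P^*(\beta)\ge\max\{p(0),P_{\rm vu}(0)\}\ge P^*(0).$$

This proves the first claim.

For the second claim, take $p(d)=d$, $y=t=\tfrac12$, $f=0$, and $r=3$. Then $P_{\rm vs}=0$, $P_{\rm n}=P_{\rm vu}(0)=\tfrac14$, and $P_{\rm vu}(1)=\tfrac25$. Each row below satisfies (1), (2), and (4).

| $\beta$ | $x$ | $P$ | $Q=\beta P/2$ | $d=(1-Q)x_{\rm vu}$ |
|---|---|---|---|---|
| $0$ | $(0,(\tfrac14,0))$ | $\tfrac14$ | $0$ | $\tfrac14$ |
| $1$ | $(0,(\tfrac12,0))$ | $\tfrac25$ | $\tfrac15$ | $\tfrac25$ |

Thus $P^*(0)=\tfrac14<\tfrac25=P^*(1)$. ∎

### C. Information Design under the Revised Consistency Equation

Liu, Brown, and Paarporn [7] argue that the model should average accident probabilities over the two signal states, rather than averaging reckless masses. They replace the function $F$ in (2) by

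$$F(x,Q)=(1-Q)\,p(x_{\rm n}+x_{\rm vu})+Q\,p(x_{\rm n}+x_{\rm vs}). \tag{7}$$

This change requires no new argument.

**Proposition 3.4.** *Let $0\le f<t\le1$, let $p:[0,1]\to[0,1]$ be continuous and nondecreasing, and let $F$ be given by either (2) or (7). Then Theorems 3.1 and 3.2 hold, with essential uniqueness replaced by uniqueness of $P$.*

*Proof.* Both functions satisfy (F1) and (F2). The proofs of the general claims use no other property of $F$, except to deduce uniqueness of $d$ from uniqueness of $P$. In the example above, $p$ is linear, so the two functions coincide. ∎

Taking $f=0$ recovers [7, Lemma 8], and taking $f>0$ extends it to false positives. That lemma also allows $t=f=0$, in which case no warning is ever shown and $\beta$ has no effect.

## IV. Proof of Theorem 3.1

*Existence.* Trace a continuous path of pairs $(x,P)$, starting from $x=(1-y,(y,y))$ and $P=0$. Raise $P$ from $0$ to $1$, pausing at $P_{\rm vs}$, $P_{\rm n}$, and $P_{\rm vu}(\beta)$ in that order, as (3) permits. During the pause for group $g$, lower $x_g$ from $m_g$ to $0$.

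Along this path, $x_g=m_g$ whenever $P<P_g(\beta)$, and $x_g=0$ whenever $P>P_g(\beta)$. So every point of the path satisfies (4). By (F1), the quantity $P-F(x,\beta q(P))$ is continuous along the path, nonpositive at its start, and nonnegative at its end. It therefore vanishes at some point, and that point is an equilibrium.

*Uniqueness.* If two equilibria for the same $\beta$ had $P<P'$, Lemma 3.3 would give $P_{\rm vu}(\beta)<P_{\rm vu}(\beta)$. Hence $P$ is unique. Since $P=p(d)$ and $p$ is strictly increasing, $d$ is unique as well.

*Form.* Every profile on the path has one of the four listed forms. If $\beta>0$, then $P_{\rm vs}<P_{\rm n}<P_{\rm vu}(\beta)$. In any equilibrium, (4) then shows that $x_{\rm vs}>0$ forces $x_{\rm n}=1-y$ and $x_{\rm vu}=y$, and that $x_{\rm n}>0$ forces $x_{\rm vu}=y$. This leaves only the listed forms. ∎

## V. Conclusion

We have proved Gould and Brown's theorem on minimizing accident probability by comparing equilibria directly. The argument works because the display probability moves only one of the three behavior thresholds, and it applies to both the original and the revised consistency equation. We have not considered social cost. It would be interesting to know whether a similar comparison simplifies that part of [6].

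## Appendix

### A. The Shape of the Accident Probability

On the way to their theorem, Gould and Brown show that $P^*$ first rises and then falls [6, Lemma 3.5]. We did not need this fact, but it also follows from Lemma 3.3. Let $e=(0,(y,0))$ and define

$$h(\beta):=P_{\rm vu}(\beta)-F\big(e,\ \beta q(P_{\rm vu}(\beta))\big).$$

The function $h$ is continuous. It is strictly increasing by (F2) and the strict monotonicity of $P_{\rm vu}$. The equation $h(\beta)=0$ is the one given in [6] for the turning point.

**Proposition A.1.** *In the model of Section II, $P^*$ is nondecreasing on the interval where $h\le0$ and nonincreasing on the interval where $h\ge0$. Either interval may be empty.*

*Proof.* Let $(x,P)$ and $(x',P')$ be equilibria for $\beta<\beta'$, and put $T=P_{\rm vu}(\beta)$ and $T'=P_{\rm vu}(\beta')$.

Suppose that $h(\beta')\le0$. If $P'<T'$, then $x'_{\rm vu}=y$ by (4), so (F1) and (F2) give

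$$P'\ge F(e,Q')\ge F(e,\beta'q(T'))\ge T',$$

a contradiction. Hence $P'\ge T'\ge T$, and (6) gives $P\le\max\{p(0),T\}\le P'$.

Suppose instead that $h(\beta)\ge0$. If $P<P'$, then $P'>T\ge P_{\rm n}$ by Lemma 3.3, so $x'_{\rm n}=x'_{\rm vs}=0$ by (3) and (4). Now (F1) and (F2) give

$$P'\le F(e,Q')\le F(e,\beta q(T))\le T,$$

a contradiction. Hence $P'\le P$. ∎

## References

[1] J. G. Wardrop, "Some theoretical aspects of road traffic research," *Proceedings of the Institution of Civil Engineers*, vol. 1, no. 3, 1952.

[2] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Informational Braess' paradox: The effect of information on traffic congestion," *Operations Research*, vol. 66, no. 4, 2018.

[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, 2011.

[4] D. Bergemann and S. Morris, "Information design: A unified perspective," *Journal of Economic Literature*, vol. 57, no. 1, 2019.

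[5] B. T. Gould and P. N. Brown, "On partial adoption of vehicle-to-vehicle communication: When should cars warn each other of hazards?" arXiv:2207.05846, 2022.

[6] B. T. Gould and P. N. Brown, "Information design for vehicle-to-vehicle communication," arXiv:2207.06411, 2022. Journal version in *Transportation Research Part C*, 2023. Statement numbers refer to the arXiv version.

[7] Z. Liu, P. N. Brown, and K. Paarporn, "Adverse effects of V2V adoption on road safety," arXiv:2606.07873, 2026.

[8] P. Milgrom and J. Roberts, "Comparing equilibria," *American Economic Review*, vol. 84, no. 3, 1994.

[9] D. Acemoglu and M. K. Jensen, "Aggregate comparative statics," *Games and Economic Behavior*, vol. 81, 2013.
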